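# The Estimation-Selection Frontier of the Group Lasso in Sparse Additive Models: Rates, Elbows, and the Price of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu [2025] showed that the coefficients which suffice for optimal estimation in a sparse additive model may not suffice for optimal selection, and asked how general this gap is. We study the question in the same Gaussian white noise model. For the group lasso with an arbitrary deterministic kernel shared by the components, we determine the trade-off between estimation risk and separation rate, up to constants, over every ellipsoid. The lower bound holds along the whole regularization path. For Sobolev smoothness $\alpha$, when the logarithm of the dimension is subpolynomial in the inverse noise level, there is no gap for $\alpha<1/4$ and a polynomial gap for $\alpha>1/4$, with further elbows at $1/2$ and $3/4$. Two groups per component close the gap in rates, so it does not extend to all rate-optimal estimators. A gap in constants remains: over Sobolev and exponentially decaying ellipsoids, no fixed convex penalty both selects and attains Pinsker's constant.

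## 1 Introduction

The sparse additive model (SpAM) is usually fitted by penalizing a Hilbert norm of each univariate function [Lin and Zhang, 2006, Bach, 2008, Ravikumar et al., 2009, Meier et al., 2009]. A single fit returns both an estimate of the regression function and a set of selected variables. This paper asks how good these two outputs can be at the same time.

We work with the Gaussian white noise model in sequence form. For $f=\sum_{j=1}^p f_j(x_j)$, let $\theta_j=(\theta_{ij})_{i\ge1}$ be the coefficients of the centered function $f_j$ in an orthonormal basis. The observations are

$$X_{ij}=\theta_{ij}+\sigma\xi_{ij},\qquad i\in\mathbb N^+,\ j\in[p],$$

with independent standard Gaussian $\xi_{ij}$. The support $S_f=\{j:f_j\ne0\}$ has at most $s$ elements.

### 1.1 Related work

**Estimation and selection in SpAM** Raskutti et al. [2012] found the minimax estimation rate. Liu [2025] found the non-asymptotic separation rates for selection, following asymptotic results of Ingster and Stepanova [2014] and Butucea and Stepanova [2017]. The closest result to ours is Theorem 7 of Liu [2025]: a selector that sees only the coefficients below the estimation cutoff can be suboptimal. That argument hides the signal in unseen coordinates, so it does not constrain an estimator that uses all of them. Appendix A of the same paper asks for a version covering all rate-optimal estimators.

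**Conflicts in linear models** The tension between prediction and consistent selection is classical [Yang, 2005, Leng et al., 2006]. Song and Cheng [2023] quantified it for sparse vectors; see also Ndaoud [2019]. For sparse normal means, the loss in rate is the ratio of $\log p$ to $\log(p/s)$, which is bounded under polynomial sparsity. The loss found here is a power of the noise level, and it is already present at $s=2$.

**Limits of convex penalties** Bellec [2018] bounded the bias of convex penalized estimators at large signals, and Step 2 of Appendix B uses a similar idea. Donoho et al. [2013] showed that, for long and rare blocks, block soft thresholding has twice the risk of James–Stein shrinkage. Celentano and Montanari [2022] used couplings to obtain barriers for convex penalties in linear regression. Our Theorem 4 is in the spirit of these last two works.

### 1.2 Main contributions and organization

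We address the following question:

*How much estimation accuracy must a penalized estimator give up so that its support is a good selector?*

There are three contributions.

1. **The frontier of the group lasso** For every ellipsoid and every attainable signal level, we find the order of the smallest risk of a group lasso that selects at that level, up to a constant factor in the level. The kernel is arbitrary, but deterministic and common to the components. The lower bound allows any choice of the tuning parameter, even by an oracle.
2. **Elbows in the Sobolev scale** The two ends of the frontier have new exponents. For $\alpha\ge3/4$, an estimation-optimal group lasso needs signals as large as the univariate estimation error.
3. **Beyond the group lasso** An elementary convex estimator attains both optimal rates, which answers the question of Liu [2025] in the negative. For Sobolev and exponential decay, every fixed convex penalty that selects loses a constant factor in risk. For exponential decay the best possible factor is exactly 2.

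Section 2 sets up the problem and Section 3 gives the frontier. Section 4 closes the gap in rates, and Section 5 treats constants. Limitations and proofs are in the appendices.

### 1.3 Notation

We write $n=\sigma^{-2}$ and use $\|\cdot\|$ for the $\ell_2$ and $L_2$ norms. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The constants $c,C,L_0$, and those implicit in $\lesssim$ and $\asymp$, are absolute. In statements about a specific ellipsoid they may depend on its parameters.

## 2 Preliminary and problem setup

### 2.1 Function settings

Let $\mu_1\ge\mu_2\ge\dots$ tend to zero, and let $\mathcal E=\{\theta:\sum_i\theta_i^2/\mu_i\le1\}$. The class $\mathcal F_s$ consists of all $f$ with $|S_f|\le s$ and every $\theta_j\in\mathcal E$. The subclass $\mathcal F_s(r^2)$ requires $\|f_j\|^2\ge r^2$ for $j\in S_f$, and $\mathcal F_{=s}(r^2)$ also requires $|S_f|=s$.

An estimator $\hat f$ selects its own support $\hat S$. We treat two criteria together.

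- **Support recovery.** Put $L=\log p$ and $\mathcal G(r^2)=\mathcal F_s(r^2)$. The estimator *succeeds* if $\hat S=S_f$.
- **Multiple testing.** Put $L=\log(p/s)$ and $\mathcal G(r^2)=\mathcal F_{=s}(r^2)$. The estimator *succeeds* if
$$\frac{|\hat S\setminus S_f|}{1\vee|\hat S|}+\frac{|S_f\setminus\hat S|}{s}\le\frac18 .$$

Define

$$e_i=n\mu_i,\qquad N=\max_k(k\wedge e_k),\qquad \epsilon^2=\sigma^2\Big\{L+\max_k\big(\sqrt{kL}\wedge e_k\big)\Big\}.$$

The quantity $\epsilon^2$ is the minimax separation rate of Liu [2025]. The benchmark for estimation is $s\sigma^2(N+L)$. It is the minimax rate when $L\asymp\log(p/s)$ or $L\lesssim N$. With $L=\log p$, it is the bound that defines the class of optimal estimators in Appendix A of Liu [2025].

Throughout, we assume

$$2\le s\le p/2,\qquad L\ge L_0,\qquad \epsilon^2\le r^2\le\mu_1, \tag{1}$$

where $L_0$ is a sufficiently large constant.

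### 2.2 Problem setup

A *kernel* is a nonzero, deterministic, positive semidefinite, trace-class operator $A$ on $\ell_2$. It need not be diagonal. The group lasso $\hat f_\lambda$ with kernel $A$ and parameter $\lambda>0$ has components

$$\hat\theta_j=T_\lambda(X_j)=\underset{\theta\in\operatorname{range}(A^{1/2})}{\arg\min}\Big\{\tfrac12\|\theta\|^2-\langle X_j,\theta\rangle+\lambda\|A^{-1/2}\theta\|\Big\}. \tag{2}$$

A projection $A$ gives the series form of the estimator of Ravikumar et al. [2009]. A reproducing kernel gives COSSO and multiple kernel learning. The choice $A=(I+\Omega)^{-1}$, with a fixed roughness operator $\Omega$, gives the penalty of Meier et al. [2009]. A component is set to zero exactly when $\langle X_j,AX_j\rangle\le\lambda^2$, so a finite trace is necessary for selection.

We seek the smallest worst-case risk over $\mathcal F_s$ among group lasso estimators that succeed on $\mathcal G(r^2)$.

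## 3 Main result: the frontier of the group lasso

### 3.1 General ellipsoids

**Preliminary setup** For a signal level $r^2$, put

$$D=nr^2,\qquad K=\max\{k:e_k\ge D\},\qquad \Lambda=\frac{D^2}{KL}.$$

Here $K$ is the highest frequency that can carry a signal of size $r^2$. The ratio $\Lambda$ is at least 1 (Lemma 3) and measures how far that signal lies above the detection limit. With $\omega_1=L$ and $\omega_i=1$ for $i\ge2$, define

$$Q(M)=\Big(\sum_{i\le K:\ e_i>M}\omega_ie_i^2\Big)^{1/2},\qquad M_*=\inf\{M>0:Q(M)\le\Lambda M^{3/2}\}.$$

The frontier is given by

$$\Psi(r)=N+L+(K\wedge M_*). \tag{3}$$

The first two terms are the estimation benchmark. The third is the cost of selection.

**Theorem 1 (Upper bound for the group lasso)** *Assume (1). Under either criterion, there are a diagonal kernel of finite rank and a deterministic $\lambda$ such that*

$$\sup_{f\in\mathcal G(Cr^2)}\mathbf P_f(\hat f_\lambda\text{ fails})\le Ce^{-L},\qquad \sup_{f\in\mathcal F_s}\mathbf E_f\|\hat f_\lambda-f\|^2\le Cs\sigma^2\Psi(r).$$

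No kernel and no rule for choosing $\lambda$ does better.

**Theorem 2 (Lower bound along the whole path)** *Assume (1). Under either criterion, for every kernel $A$ there is an $f\in\mathcal F_{=s}(r^2)$ with the following property. With $\mathbf P_f$-probability at least $1-C/L$, every $\lambda>0$ for which $\hat f_\lambda$ succeeds satisfies*

$$\|\hat f_\lambda-f\|^2\ge cs\sigma^2\{L+(K\wedge M_*)\}.$$

*Moreover, if $\hat\lambda$ is any statistic such that $\hat f_{\hat\lambda}$ succeeds with probability at least $1/2$ at every $f\in\mathcal G(r^2)$, then*

$$\sup_{f\in\mathcal F_s}\mathbf E_f\|\hat f_{\hat\lambda}-f\|^2\ge cs\sigma^2\Psi(r).$$

**Remark 1 (Source of the gap)** The solution of (2) is a ridge estimator $\hat\nu A(I+\hat\nu A)^{-1}X_j$, in which one multiplier $\hat\nu$ governs all frequencies. To detect a weak and rough component, the kernel must give weight to $K$ directions. A strong and smooth component drives its own $\hat\nu$ upward, and the noise in those directions then enters its estimate. Heavier weights on the low frequencies hold $\hat\nu$ down, but they also enlarge the null fluctuations that the weak component must overcome. The quantity $M_*$ is the best compromise.

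### 3.2 Sobolev ellipsoids

**Corollary 1** *Let $\mu_i=i^{-2\alpha}$ with $\alpha>0$. Assume (1) and $L\le n^{1/(2\alpha+1)}$. If $\alpha=1/4$, assume also $L\ge\log n$. Then*

$$\Psi(r)\asymp n^{\frac1{2\alpha+1}}+\min\Big\{r^{-1/\alpha},\ L\big(nr^{4+1/\alpha}\big)^{-2/3}\Big\}. \tag{4}$$

*The two ends of the frontier are as follows.*

- ***Optimal estimation.*** *The smallest signal level at which a group lasso with risk $O(sn^{-2\alpha/(2\alpha+1)})$ can succeed is of order*
$$\epsilon^2+\min\Big\{n^{-\frac{2\alpha}{2\alpha+1}},\ L^{\frac{3\alpha}{4\alpha+1}}\,n^{-\frac{\alpha(4\alpha+5)}{(2\alpha+1)(4\alpha+1)}}\Big\},\qquad\text{where }\epsilon^2\asymp(L/n^2)^{\frac{2\alpha}{4\alpha+1}}.$$
- ***Optimal selection.*** *The smallest risk of a group lasso that succeeds at a level $O(\epsilon^2)$ is of order*
$$s\,n^{-\frac{2\alpha}{2\alpha+1}}+s\min\Big\{L^{-\frac1{4\alpha+1}}\,n^{-\frac{4\alpha-1}{4\alpha+1}},\ (L/n)^{1/3}\Big\}.$$

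When $L=n^{o(1)}$, the resulting exponents of $1/n$ are listed below. The unrestricted minimax exponents are $4\alpha/(4\alpha+1)$ for selection and $2\alpha/(2\alpha+1)$ for estimation.

| Smoothness | Signal level, given optimal estimation | Risk per component, given optimal selection |
|---|---|---|
| $\alpha<1/4$ | $\frac{4\alpha}{4\alpha+1}$ | $\frac{2\alpha}{2\alpha+1}$ |
| $1/4<\alpha\le1/2$ | $\frac{\alpha(4\alpha+5)}{(2\alpha+1)(4\alpha+1)}$ | $\frac13$ |
| $1/2\le\alpha\le3/4$ | $\frac{\alpha(4\alpha+5)}{(2\alpha+1)(4\alpha+1)}$ | $\frac{4\alpha-1}{4\alpha+1}$ |
| $\alpha\ge3/4$ | $\frac{2\alpha}{2\alpha+1}$ | $\frac{4\alpha-1}{4\alpha+1}$ |

**Remark 2 (Relation to truncation)** Selectors restricted to the estimation cutoff need $r^2\gtrsim n^{-2\alpha/(2\alpha+1)}$ for every $\alpha$ [Liu, 2025]. For $\alpha\ge3/4$, an estimation-optimal group lasso meets the same barrier even though it may use every coefficient. For smaller $\alpha$ the extra coefficients help. At $\alpha=1/2$, the best exponent is $7/12$, compared with $1/2$ for truncation and $2/3$ for unrestricted selectors.

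## 4 Closing the gap in rates

Take $r=\epsilon$ and $k=\lceil N\rceil$. Split the frequencies into $I_1=[k]$ and $I_2=\{k+1,\dots,K\}$, omitting $I_2$ if $K\le k$. Set all other coefficients to zero, and replace the penalty in (2) by

$$\lambda_1\|\theta_{I_1}\|+\lambda_2\|\theta_{I_2}\|,\qquad \lambda_b^2=\sigma^2\big(|I_b|+8\sqrt{|I_b|L}+4L\big). \tag{5}$$

This is soft thresholding on two blocks, an instance of the familiar block thresholding principle [Cai, 1999].

**Theorem 3 (Simultaneous rate optimality)** *Assume (1) with $r=\epsilon$. Under either criterion, the estimator defined by (5) satisfies*

$$\sup_{f\in\mathcal G(C\epsilon^2)}\mathbf P_f(\hat f\text{ fails})\le Ce^{-L},\qquad \sup_{f\in\mathcal F_s}\mathbf E_f\|\hat f-f\|^2\le Cs\sigma^2(N+L).$$

Hence a lower bound for selectors computed from arbitrary rate-optimal estimators cannot exceed the ordinary separation rate. Theorem 3 also shows that Theorem 2 does not extend to sums of two Hilbert seminorms.

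## 5 Discussion: the price of convexity

Call an estimator *nonexpansive* if $\|\hat f(X+h)-\hat f(X)\|\le\|h\|$ for every square-summable array $h$. Least squares with any fixed convex penalty has this property, even if the penalty couples the components. Let $R_1$ be the minimax risk for a single function in $\mathcal E$, so that $sR_1$ is the benchmark when the support is known.

**Theorem 4 (A gap in constants)** *Let $\mu_i=i^{-2\alpha}$ or $\mu_i=\exp(-c_1i^{c_2})$, with fixed positive parameters. Consider support recovery, and let $\sigma\to0$ and $p\to\infty$ with $\log p=o(N)$ and $2\le s\le p/2$.*

*(a) Some estimator succeeds with probability at least $1-C/p$ on $\mathcal F_s(C\epsilon^2)$ and has risk at most $(1+o(1))sR_1$ on $\mathcal F_s$.*

*(b) Every nonexpansive estimator with $\mathbf P_0(\hat f=0)\ge1/2$ satisfies*

$$\sup_{f\in\mathcal F_s}\mathbf E_f\|\hat f-f\|^2\ge(\kappa-o(1))\,sR_1,$$

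*where $\kappa=\kappa(\alpha)>1$ for Sobolev decay and $\kappa=2$ for exponential decay.*

*(c) For exponential decay, a group lasso has the selection guarantee in (a) and risk at most $(2+o(1))sR_1$.*

The condition in (b) holds for any estimator that recovers the support with probability at least $1/2$ on $\mathcal F_s(r^2)$, however large $r$ is, because this class contains $f=0$.

## References

F. Bach. Consistency of the group lasso and multiple kernel learning. *J. Mach. Learn. Res.*, 9, 2008.

P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv preprint, 2018.

C. Butucea and N. Stepanova. Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Stat.*, 11, 2017.

T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, 27, 1999.

M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 50, 2022.

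D. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory*, 59, 2013.

Yu. Ingster and N. Stepanova. Adaptive variable selection in nonparametric sparse regression. *J. Math. Sci.*, 199, 2014.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

C. Leng, Y. Lin, and G. Wahba. A note on the lasso and related procedures in model selection. *Statist. Sinica*, 16, 2006.

Y. Lin and H. H. Zhang. Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist.*, 34, 2006.

S. Liu. Minimax-optimal univariate function selection in sparse additive models: rates, adaptation, and the estimation-selection gap. *NeurIPS*, 2025.

L. Meier, S. van de Geer, and P. Bühlmann. High-dimensional additive modeling. *Ann. Statist.*, 37, 2009.

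M. Ndaoud. Interplay of minimax estimation and minimax support recovery under sparsity. *Algorithmic Learning Theory*, 2019.

M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16, 1980.

G. Raskutti, M. J. Wainwright, and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.*, 13, 2012.

P. Ravikumar, J. Lafferty, H. Liu, and L. Wasserman. Sparse additive models. *J. R. Stat. Soc. B*, 71, 2009.

Q. Song and G. Cheng. Optimal false discovery control of minimax estimators. *Bernoulli*, 29, 2023.

Y. Yang. Can the strengths of AIC and BIC be shared? *Biometrika*, 92, 2005.

## A Limitations and future directions

**Other procedures** Theorem 2 concerns the white noise model and a deterministic kernel shared by all components. It does not cover data-driven kernels, componentwise tuning, refitting, or sums of norms. The estimators in our upper bounds use knowledge of $\mathcal E$.

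**The Sobolev constant** Theorem 4 shows that $\kappa(\alpha)$ can be taken larger than 1. We have not determined its best value.

## B Proof of Theorem 2

### B.1 Preliminary

In all proofs we divide $X$, $\theta$ and $\lambda$ by $\sigma$. The noise is then standard, the ellipsoid is $\{\sum_i\theta_i^2/e_i\le1\}$, and the signal level is $D$. Lemmas 1–4 are in Appendix G.

Let $a_1\ge a_2\ge\dots$ be the eigenvalues of $A$, with any zero eigenvalues listed last. Put

$$q(X)=\langle X,AX\rangle-\operatorname{tr}A,\qquad \tau=\tfrac14\sqrt L\,\|a\|+\tfrac18La_1 .$$

In an eigenbasis of $A$, the noise coordinates are again independent standard Gaussians. The optimality conditions for (2) give

$$T_\lambda(X)_k=\frac{\hat\nu a_k}{1+\hat\nu a_k}X_k,\qquad F(\nu):=\sum_k\frac{a_kX_k^2}{(1+\nu a_k)^2}. \tag{6}$$

Here $\hat\nu=0$ if $F(0)\le\lambda^2$, and otherwise $\hat\nu$ is the unique solution of $F(\nu)=\lambda^2$. The function $F$ is decreasing. A component is selected exactly when $q(X)>\lambda^2-\operatorname{tr}A$. As a proximal map, $T_\lambda$ is nonexpansive.

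For $i\le K$, choose a unit vector $v_i$ in the span of the first $i$ original coordinates that is orthogonal to the first $i-1$ eigenvectors of $A$. Then $\sqrt t\,v_i$ lies in the ellipsoid for $0\le t\le e_i$, and $\langle v_i,Av_i\rangle\le a_i$.

The function $f$ will have $\lceil s/2\rceil$ *weak* components equal to $\sqrt D\,v_K$. Its other $\lfloor s/2\rfloor$ nonzero components, called *strong*, equal a vector $\theta$ of the ellipsoid with $\|\theta\|^2\ge D$, chosen below.

We repeatedly use the following consequence of Markov's inequality. If each of several events has probability at least $1-C/L$, then at least half of them occur with probability at least $1-2C/L$.

### B.2 The lower bound

**Step 1: successful values of $\lambda$.** Put $\Delta=2Da_K$ and $v=pe^{-L}$. Thus $v=1$ for support recovery and $v=s$ for multiple testing.

By Lemma 1(b), the number of null components with $q>\tau$ is binomial with mean at least $ve^{L/2}/2$. By Chebyshev's inequality, it is at least $v$ with probability at least $1-C/L$. On this event, every $\lambda$ with $\lambda^2-\operatorname{tr}A\le\tau$ fails.

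By Lemma 1(a), with probability at least $1-C/L$, at least half of the weak components have $q\le\frac58\Delta+\frac14\tau$. A successful $\lambda$ must select one of these. On both events, success therefore implies $\tau<\lambda^2-\operatorname{tr}A<\frac58\Delta+\frac14\tau$, and hence

$$\tau<\lambda^2-\operatorname{tr}A<\Delta. \tag{7}$$

If $\tau\ge\Delta$, no $\lambda$ succeeds on these events, and the first assertion holds with $\theta=\sqrt D\,v_K$. From now on assume $\tau<\Delta$, so that $a_K>0$. Set

$$M=\tfrac12(K\wedge M_*),\qquad V=2^{-10}M .$$

It suffices to find $\theta$ such that, with probability at least $1-C/L$,

$$\|T_\lambda(\theta+\xi)-\theta\|^2\ge\tfrac1{16}(L\vee V)\quad\text{for all }\lambda\text{ satisfying (7)}. \tag{8}$$

Indeed, (8) then holds for at least half of the strong components with probability at least $1-C/L$.

**Step 2: the case $V<L$.** Take $\theta=\sqrt D\,v_K$ and $\theta'=\frac14\sqrt L\,v_K$. Since $\langle\theta',A\theta'\rangle\le La_1/16\le\tau/2$, Lemma 1(a) gives $q(\theta'+\xi)<\tau$ with probability at least $1-C/L$. On that event, $T_\lambda(\theta'+\xi)=0$ for all $\lambda$ satisfying (7). Nonexpansiveness and $D\ge L$ give $\|T_\lambda(\theta+\xi)\|\le\sqrt D-\frac14\sqrt L$. This proves (8).

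**Step 3: the strong signal when $V\ge L$.** The rank of $A$ is at least $K>V$. So there is $\nu_0>0$ such that

$$b_k=\nu_0a_k\quad\text{and}\quad w_k=\frac{b_k}{1+b_k}\quad\text{satisfy}\quad\sum_kw_k^2=V .$$

Since $w_K^2\le V/K\le1/4$, we have $b_K\le2\sqrt{V/K}$. Put $\Gamma=\nu_0\Delta$ and $B=\Gamma\sqrt{V/L}\ge\Gamma$. Using $\nu_0\tau<\Gamma$, we get

$$\Gamma\le4D\sqrt{V/K},\qquad \sqrt L\,b_1+2\|b\|\le8\Gamma/\sqrt L. \tag{9}$$

We claim that some $i\le K$ satisfies

$$e_i>M\quad\text{and}\quad e_i>2^8Bb_i. \tag{10}$$

Otherwise, (9) would give

$$Q(M)\le2^8B\big(\sqrt L\,b_1+\|b\|\big)\le\frac{2^{11}\Gamma^2\sqrt V}{L}\le2^{15}\Lambda V^{3/2}=\Lambda M^{3/2},$$

which contradicts $M<M_*$. Fix such an $i$ and take $\theta=\sqrt{e_i}\,v_i$. Since $i\le K$, we have $\|\theta\|^2\ge D$.

**Step 4: the loss on the strong signal.** We work in the eigenbasis, with $X=\theta+\xi$. Put

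$$g_k=\frac{b_k}{(1+b_k)^2}\le w_k\wedge\frac14,\qquad G=\sum_kg_k\theta_k^2 .$$

With probability at least $1-C/V\ge1-C/L$,

$$\sum_kw_k^2\xi_k^2\,\mathbf 1(\xi_k\theta_k\le0)\ge\frac V4,\qquad \sum_kw_k^2\xi_k^2\le2V,\qquad \sum_kg_kX_k^2\ge\sum_kg_k+\frac G2-V. \tag{11}$$

These bounds follow from Chebyshev's inequality. The first sum has mean at least $V/2$ and variance at most $3V$. The second has mean $V$ and variance at most $2V$. The third has mean $\sum_kg_k+G$ and variance at most $2V+G$.

Assume (11), and let $\lambda$ satisfy (7). With $\hat w_k=\hat\nu a_k/(1+\hat\nu a_k)$, the error in coordinate $k$ is $\hat w_k\xi_k-(1-\hat w_k)\theta_k$.

If $\hat\nu\ge\nu_0$, this error has absolute value at least $w_k|\xi_k|$ whenever $\xi_k\theta_k\le0$. The loss is then at least $V/4$. To handle $\hat\nu<\nu_0$, let $J=\{k:b_k<1\}$ and distinguish two cases.

- **Case A: $\|\theta_J\|^2\ge e_i/2$.** If $\hat\nu<\nu_0$, then $\hat w_k\le w_k\le1/2$ on $J$. The norm of the error is at least
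$$\tfrac12\|\theta_J\|-\sqrt{2V}\ge\sqrt{M/8}-\sqrt{2V}\ge\sqrt V .$$

- **Case B: $\|\theta_J\|^2<e_i/2$.** At least half of the energy of $\theta$ lies on coordinates with $1\le b_k\le b_i$, where $g_k\ge1/(4b_i)$. By (10), $G\ge e_i/(8b_i)>32B$. Moreover, $b_k-g_k\le2b_kw_k$ and $V\le\sum_kb_kw_k$, while (9) gives $\sum_kb_kw_k\le\|b\|\sqrt V\le4B$. Hence
$$\nu_0F(\nu_0)=\sum_kg_kX_k^2\ge\sum_kb_k-12B+16B>\sum_kb_k+\Gamma>\nu_0\lambda^2 .$$
So $\hat\nu<\nu_0$ cannot occur.

This proves (8), and with it the first assertion.

**Step 5: the risk bound.** For $L\ge L_0$, the first assertion gives a risk of at least $cs\{L+(K\wedge M_*)\}$. Every estimator also has worst-case risk at least $csN$. To see this, take $k$ with $k\wedge e_k=N$, and put independent random signs of magnitude $\sqrt{N/k}\le1$ on the first $k$ coordinates of $s$ components. This prior is supported on $\mathcal F_s$, and each of its $sk$ coordinates has Bayes risk at least $cN/k$. The two bounds together give $cs\Psi(r)$. ∎

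## C Proof of Theorem 1

For each kernel below we take $\lambda^2=\operatorname{tr}A+32\tau$. By Lemmas 2 and 4, it suffices to check two properties for a single $\theta$ in the ellipsoid:

- if $\|\theta\|^2\ge201D$, then $\langle\theta,A\theta\rangle\ge200\tau$;
- the risk at $\theta$ is at most $C\Psi(r)$.

Put $M=\lceil N+L+M_*\rceil$.

### C.1 The case $K\le M$: a flat kernel

Let $A$ project on the first $k=K\vee\lceil N\rceil$ coordinates. Lemma 3 gives $\tau\le D/2$ and $\langle\theta,A\theta\rangle\ge\|\theta\|^2-D$, which proves the first property.

On these coordinates, the residual $u=X-\hat\theta$ is the projection of $X$ on the ball of radius $\lambda$. Stein's identity gives $\mathbf E\langle\xi,u\rangle=\mathbf E\operatorname{div}u\ge0$. Since $\hat\theta-\theta=\xi-u$ there,

$$\mathbf E\|\hat\theta-\theta\|^2\le k+\lambda^2+e_{k+1}=2k+8\sqrt{kL}+4L+e_{k+1}. \tag{12}$$

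By Lemma 3 this is $O(N+L+K)$, which is $O(\Psi(r))$ when $K\le M$.

### C.2 The case $K>M$: a graded kernel

Let $I=[M]$, $H=\{M+1,\dots,K\}$ and $d=K-M$. Put $\beta=\sqrt\Lambda\ge1$ and $\gamma=\sqrt{M/K}<1$. Define a diagonal kernel by

$$a_i=\beta\vee\frac{e_i}{\beta M}\quad(i\in I),\qquad a_i=\gamma\quad(i\in H),\qquad a_i=0\quad(i>K).$$

**Selection** If $a_i>\beta$, then $e_i>M$. Since $L\le M$ and $Q(M)\le\beta^2M^{3/2}$,

$$\sum_{i\in I}\omega_ia_i^2\le(L+M)\beta^2+\frac{Q(M)^2}{\beta^2M^2}\le3\beta^2M .$$

Thus $La_1^2\le3\beta^2M$ and $\|a\|^2\le4\beta^2M$, which give $\tau\le\beta\sqrt{ML}=\gamma D$. Since $\langle\theta,A\theta\rangle\ge\gamma(\|\theta\|^2-D)$, the first property holds.

We also have $\beta M\le\sum_{i\in I}a_i\le2\beta M$ and $\tau\le\beta M$. Therefore

$$\beta M\le\lambda^2-\gamma d\le34\beta M. \tag{13}$$

**High frequencies** Let $u_i=X_i-\hat\theta_i=X_i/(1+\hat\nu a_i)$. By (6), $\sum_ia_iu_i^2\le\lambda^2$, with equality if $\hat\nu>0$. Put

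$$h=\|\hat\theta_H\|,\qquad \zeta=\big|\,\|X_H\|-\sqrt d\,\big|,\qquad Y=\frac1{\beta M}\sum_{i\in I}\frac{X_i^2}{a_i}.$$

The weights are constant on $H$, so $\|u_H\|=\|X_H\|-h$. Lemma 3 gives $\sum_{i>M}\theta_i^2\le M$. Together with $\mathbf E(\|\xi_H\|-\sqrt d)^2\le2$, this yields $\mathbf E\zeta^2\le2M+4$ and $\mathbf E\|X_H\|^2\le K$. The definition of $a_i$ gives $\mathbf EY\le\sum_i\theta_i^2/e_i+\beta^{-2}\le2$.

If $\hat\nu^2>Y$, then

$$\sum_{i\in I}a_iu_i^2\le\hat\nu^{-2}\sum_{i\in I}\frac{X_i^2}{a_i}\le\beta M .$$

The equality $\sum_ia_iu_i^2=\lambda^2$ and (13) then force $\|u_H\|^2\ge d$, so $h\le\zeta$.

If $\hat\nu^2\le Y$, then $h^2\le Y\gamma^2\|X_H\|^2$. Since $Y$ and $X_H$ are independent, the two cases give

$$\mathbf Eh^2\le\mathbf E\zeta^2+2\gamma^2K\le4M+4 .$$

**Low frequencies** We have $d-\|u_H\|^2\le2\sqrt d\,(\sqrt d-\|u_H\|)\le2\sqrt d\,(\zeta+h)$. By (13) and $\gamma\sqrt d\le\sqrt M$,

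$$\beta\|u_I\|^2\le\lambda^2-\gamma\|u_H\|^2\le34\beta M+2\sqrt M(\zeta+h).$$

Hence $\mathbf E\|u_I\|^2\lesssim M$. Finally,

$$\|\hat\theta-\theta\|^2\le2\|\xi_I\|^2+2\|u_I\|^2+2h^2+2\sum_{i>M}\theta_i^2 .$$

The right side has expectation $O(M)$, and $M\lesssim\Psi(r)$ because $M_*<K$. ∎

## D Proof of Corollary 1

Here $e_i=ni^{-2\alpha}$, $N\asymp n^{1/(2\alpha+1)}$ and $K\asymp r^{-1/\alpha}$. Define $M_0$ by $\Lambda M_0^{3/2}=n\sqrt L$. Then

$$M_0\asymp L\big(nr^{4+1/\alpha}\big)^{-2/3},\qquad M_0\le(n^2L)^{1/3}\le n .$$

For $M<M_0$, the term $i=1$ gives $Q(M)\ge n\sqrt L>\Lambda M^{3/2}$. Hence $M_*\ge M_0$. For the converse we distinguish three cases.

- If $\alpha>1/4$, then $Q(M)\lesssim n\sqrt L$ for all $M$, so $M_*\lesssim M_0$.
- If $\alpha=1/4$, the same bound holds, because $\sum_{i\le K}e_i^2\le n^2(1+\log K)$, $K\le D^2\le n^2$ and $L\ge\log n$.
- If $\alpha<1/4$ and $M\ge N$, only indices $i\le N$ enter $Q(M)$. Since $\sum_{i\le N}e_i^2\lesssim n^2N^{1-4\alpha}\asymp N^3$, we get $Q(M)\le\Lambda M_0^{3/2}+CN^{3/2}$. As $\Lambda\ge1$, this gives $M_*\lesssim M_0+N$.

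This proves (4). In particular, multiplying $r$ by a constant changes $\Psi(r)$ by at most a constant factor, so Theorems 1 and 2 match. Solving $\Psi(r)\lesssim N$ subject to $r\ge\epsilon$ gives the first endpoint. Substituting $r^{4+1/\alpha}\asymp L/n^2$ gives the second. ∎

## E Proof of Theorem 3

On each block, the estimator is a group lasso with a projection kernel and $\lambda_b^2=\operatorname{tr}A+32\tau$. Lemma 3 gives $\tau\le D/2$ on both blocks. If $\|\theta\|^2\ge201D$, one block carries energy at least $100D\ge200\tau$. Lemma 2 therefore supplies the hypotheses of Lemma 4.

As in (12), the risk on $I_1$ is at most $k+\lambda_1^2\lesssim N+L$. The energy of $\theta$ outside $I_1$ is at most $N$, and

$$\|\hat\theta_{I_2}\|=(\|X_{I_2}\|-\lambda_2)_+\le\|\theta_{I_2}\|+\big|\,\|\xi_{I_2}\|-\sqrt{|I_2|}\,\big| .$$

So the risk outside $I_1$ is $O(N)$. ∎

## F Proof of Theorem 4

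**Preliminary** Let

$$P=\max\Big\{\sum_i\frac{t_i}{1+t_i}:\ t_i\ge0,\ \sum_i\frac{t_i}{e_i}\le1\Big\}.$$

Pinsker's theorem [Pinsker, 1980] states that a diagonal filter $W$ with entries in $[0,1]$ has worst-case risk $P$, and that $R_1\sim\sigma^2P$ for these ellipsoids.

For Sobolev decay, $P\sim k_0\int_0^1(1-x^\alpha)\,dx$, where $k_0$ is defined by $k_0^{2\alpha+1}\int_0^1(x^\alpha-x^{2\alpha})\,dx=n$.

For exponential decay, put $k_0=\max\{i:e_i\ge1\}$. Then $P\le k_0+1$. For fixed $\eta\in(0,1)$, the number $e_{\lfloor(1-\eta)k_0\rfloor}$ grows at least like a power of $n$, while $k_0$ is polylogarithmic. Hence $P\sim N\sim k_0$.

In both cases $P\asymp N\to\infty$, and $L=o(N)$ implies $D:=n\epsilon^2=o(N)$. Let $T$ be the flat group lasso of Appendix C.1 with $r=\epsilon$. Its selection guarantee and the bound (12) do not use the condition $K\le M$.

**Part (a)** Take $\hat\theta_j=WX_j\,\mathbf 1(T(X_j)\ne0)$. Almost surely, it selects the same components as $T$.

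An active component has risk at most $P+\|\theta\|^2\,\mathbf P_\theta(T=0)$. If $\|\theta\|^2\le201D$, the last term is at most $201D$. Otherwise $m=\langle\theta,A\theta\rangle\ge(\|\theta\|^2/2)\vee200\tau$, and Lemma 1(a) bounds the last term by $C\tau\lesssim D$.

For a null component, $\|W\xi\|^2$ has mean at most $P$ and variance at most $2P$. By Lemma 2 and the Cauchy–Schwarz inequality, its risk is at most $Pp^{-2}+\sqrt{2P}/p$. The total risk is therefore at most $s(P+CD)+P/p+\sqrt{2P}=(1+o(1))sP$.

**Part (b)** For $j\le s$, draw independent $\theta_{ij}\sim N(0,t_i)$, and set the other components to zero. The $t_i$ chosen below are bounded, only $O(N)$ of them are nonzero, and $\theta_j$ lies in the ellipsoid with probability tending to one.

Put $y_i=\sqrt{1+t_i}$. Let $X'_{ij}=X_{ij}/y_i$ for $j\le s$, and $X'_{ij}=X_{ij}$ otherwise. Then $X'$ is pure noise, and

$$\mathbf E\|X-X'\|^2=s\sum_i(y_i-1)^2 .$$

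Under pure noise, $\|\hat f\|$ is a 1-Lipschitz function with median zero. Gaussian concentration gives $\mathbf E\|\hat f(X')\|^2\le2$. By nonexpansiveness,

$$\big(\mathbf E\|\hat f(X)\|^2\big)^{1/2}\le\sqrt s\,\|y-1\|+\sqrt2 .$$

The posterior mean has expected squared norm $s\|y-1/y\|^2$, and its Bayes risk is $s\sum_i(1-y_i^{-2})$. By orthogonality and the triangle inequality, the Bayes risk of $\hat f$ is at least $s\{\mathcal J(y)-o(N)\}$, where

$$\mathcal J(y)=\sum_i(1-y_i^{-2})+\big(\|y-1/y\|-\|y-1\|\big)^2 .$$

Now replace every $\theta_j$ outside the ellipsoid by zero. By the Cauchy–Schwarz inequality, this changes the parameter by $o(sN)$ in expected squared norm. By nonexpansiveness, it changes the square root of the Bayes risk by $o(\sqrt{sN})$. The new prior is supported on $\mathcal F_s$, so the worst-case risk is at least $s\{\mathcal J(y)-o(N)\}$.

*Exponential decay.* Take $t_i=t$ for $i\le(1-\eta)k_0$, and $t_i=0$ otherwise. Then $\sum_it_i/e_i\to0$, so the prior has the required property by Markov's inequality. We obtain

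$$\mathcal J(y)\sim2(1-\eta)k_0\big(1-(1+t)^{-1/2}\big).$$

Letting $t\to\infty$ and $\eta\to0$ gives $\kappa=2$.

*Sobolev decay.* Fix $\eta\in(0,1/2]$ and put $y(x)=(x\vee\eta)^{-\alpha/2}$ on $[0,1]$. Take $y_i=y(i/k_0)$ for $i\le k_0$, and $y_i=1$ otherwise. Then $\sum_it_i/e_i$ has a limit smaller than 1, and its largest term tends to zero. So the prior has the required property by Chebyshev's inequality. With norms in $L_2[0,1]$,

$$\frac{\mathcal J(y)}{k_0}\to\int_0^1(1-y^{-2})\,dx+\big(\|y-1/y\|-\|y-1\|\big)^2 .$$

The integral is at least $\int_0^1(1-x^\alpha)\,dx-\eta^{1+\alpha}$. The function $(y-1/y)^2-(y-1)^2$ is nonnegative, and its integral over $[1/2,1]$ is a constant $c_\alpha>0$ that does not depend on $\eta$. Both norms are at most $\eta^{-\alpha/2}$, so their squared difference is at least $c_\alpha^2\eta^\alpha/4$. Any $\eta<c_\alpha^2/4$ therefore gives $\lim\mathcal J(y)/P>1$.

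**Part (c)** For exponential decay, the estimator $T$ has $k\le k_0$ and $e_{k+1}\le D=o(N)$. The claim follows from (12) and Lemma 4. ∎

## G Technical lemmas

**Lemma 1 (Fluctuations of the selection statistic)** *Let $m=\langle\theta,A\theta\rangle$ and $L\ge L_0$.*

*(a) $\mathbf P\big(|q(\theta+\xi)-m|>(\tau+m)/4\big)\le512\,\tau/\{L(\tau+m)\}$.*

*(b) $\mathbf P(q(\xi)>\tau)\ge e^{-L/2}$.*

**Proof** The statistic $q(\theta+\xi)$ has mean $m$ and variance at most $2\|a\|^2+4a_1m\le32\tau(\tau+m)/L$. Chebyshev's inequality gives (a).

For (b), we use the classical random sign prior in the eigenbasis. Let $\theta_k=\pm\sqrt{t_k}$ independently, where

$$t_k=\frac{\sqrt L\,a_k}{2\|a\|}+\frac L4\,\mathbf 1(k=1).$$

Every such $\theta$ has $m=2\tau$. By (a), the mixture gives probability at least $1/2$ to $\{q>\tau\}$. Its likelihood ratio with respect to pure noise has second moment $\prod_k\cosh t_k\le e^{L/4+L/8}$. The Cauchy–Schwarz inequality gives $\mathbf P(q(\xi)>\tau)\ge\frac14e^{-3L/8}\ge e^{-L/2}$. ∎

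**Lemma 2 (Calibration)** *Let $\lambda^2=\operatorname{tr}A+32\tau$. Then $\mathbf P_0(T_\lambda\ne0)\le e^{-2L}$ and $\mathbf E_0\|T_\lambda\|^2\le3e^{-L}$. If $m=\langle\theta,A\theta\rangle\ge200\tau$, then $\mathbf P_\theta(T_\lambda=0)\le2e^{-2L}$.*

**Proof** By Lemma 1 of Laurent and Massart [2000], each of the events

$$\{q(\xi)\ge2\|a\|\sqrt x+2a_1x\}\quad\text{and}\quad\{q(\xi)\le-2\|a\|\sqrt x\}$$

has probability at most $e^{-x}$. Taking $x=2L$ gives the first claim.

The function $\|T_\lambda(\xi)\|$ is 1-Lipschitz with median zero, so its fourth moment is at most 8. The Cauchy–Schwarz inequality gives the second claim.

Finally, $2\langle A\theta,\xi\rangle$ is a centered Gaussian with variance at most $4a_1m$. With probability at least $1-2e^{-2L}$,

$$q(\theta+\xi)\ge m-4\sqrt{a_1mL}-2\sqrt{2L}\,\|a\|\ge\frac m2-64\tau>32\tau .\qquad∎$$

**Lemma 3 (Ellipsoid bounds)** *Under (1), we have $N\ge1$ and $L\vee\sqrt{KL}\vee\sqrt{NL}\le D$. Moreover, $e_i\le N$ whenever $i>N$. Every $\theta$ in the ellipsoid satisfies $\sum_{i>k}\theta_i^2\le e_{k+1}$ for all $k$, and in particular $\sum_{i>K}\theta_i^2\le D$.*

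**Proof** We have $e_1\ge D\ge L\ge1$, so $N\ge1$. Since $\sqrt{KL}\wedge e_K<D\le e_K$, we get $\sqrt{KL}<D$. Taking $k$ with $k\wedge e_k=N$ gives $D\ge L+(\sqrt{NL}\wedge N)\ge\sqrt{NL}$. The other claims follow from the definitions of $N$ and $K$ and the monotonicity of $e_i$. ∎

**Lemma 4 (From one component to $p$)** *Suppose that a map $T$ satisfies $\mathbf P_0(T\ne0)\le2e^{-2L}$ and $\mathbf E_0\|T\|^2\le6e^{-L}$. Suppose also that $\mathbf P_\theta(T=0)\le2e^{-2L}$ for all $\theta$ in the ellipsoid with $\|\theta\|^2\ge201D$. Then applying $T$ to every component fails with probability at most $64e^{-L}$ on $\mathcal G(201r^2)$. For every $f\in\mathcal F_s$, the null components contribute at most $6s$ to the risk.*

**Proof** Let $v=pe^{-L}\in\{1,s\}$. The expected number of misclassified components is at most $2ve^{-L}$. Under either criterion, failure requires at least $v/32$ misclassifications, so Markov's inequality gives the first claim. The null components contribute at most $6pe^{-L}\le6s$ to the risk. ∎
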